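# STORED HALF-SPACES CAN DESTROY THE CONVERGENCE OF RELAXED CQ-ALGORITHMS WITH UNBOUNDED SUBDIFFERENTIALS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao, Peng, Shi and Chen approximate the minimum-norm solution $w^*$ of a split equality problem by three algorithms that project onto the intersection of the current and the previous half-space. Their proofs need bounded subgradients, which their stated hypotheses do not guarantee in infinite dimensions. We determine how far this requirement can be weakened. Let $r$ be the radius of boundedness of the constraint function. For all constant relaxation parameters and every finite number $m\ge2$ of most recent half-spaces, the algorithms converge strongly if $\|w^*\|<2r$. The constant $2$ cannot be increased, even under Slater's condition and even for weak convergence. With one half-space and Slater's condition, the best constant is strictly larger, by a factor that can be arbitrarily large. Thus storing the previous half-space can turn a strongly convergent algorithm into a divergent one. If no half-space is discarded, no condition on $r$ is needed.

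**Keywords.** Minimum-norm solution; Radius of boundedness; Relaxed CQ-algorithm; Split equality problem; Stored half-spaces.

**2020 Mathematics Subject Classification.** 47J25, 65K15, 90C25.

## 1. Introduction

Consider real Hilbert spaces $H_1,H_2,H_3$, closed convex sets $C\subset H_1$ and $Q\subset H_2$, and bounded linear operators $A:H_1\to H_3$ and $B:H_2\to H_3$. The Split Equality Problem (SEP) of Moudafi [1] asks for
$$x\in C \text{ and } y\in Q \text{ with } Ax=By. \tag{1.1}$$
The case $B=I$ is the split feasibility problem of Censor and Elfving [2]. Put $H=H_1\times H_2$, $G=[A,-B]$ and $S=C\times Q$. The solution set is $\Gamma=S\cap\ker G$, and $w^*=P_\Gamma(0)$ denotes its element of minimum norm.

Suppose that $S=\{s\le0\}$ for a convex function $s$. The relaxed algorithms of Yang [3] and Moudafi [4] replace such a set by the half-spaces
$$S_n=\{w: s(w_n)+\langle\eta_n,w-w_n\rangle\le0\},\qquad \eta_n\in\partial s(w_n). \tag{1.2}$$
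To accelerate the iteration, Yu and Wang [5] intersected two consecutive half-spaces. Ling, Tong and Shi [6] added a factor $1-\alpha_n$ to obtain strong convergence. In 2024, Cao, Peng, Shi and Chen [7] carried these ideas over to SEP (1.1). With $K_n=S_n\cap S_{n-1}$ and stepsizes $\gamma_n$ of Polyak type, the product-space algorithms that they analyze are
$$\begin{aligned}
(\mathrm{CPSC}\text{-}1):\quad&w_{n+1}=P_{K_n}\{(1-\alpha_n)(I-\gamma_nG^*G)w_n\},\\
(\mathrm{CPSC}\text{-}2):\quad&w_{n+1}=(1-\beta)w_n+\beta P_{K_n}\{(1-\alpha_n)(I-\gamma_nG^*G)w_n\},\\
(\mathrm{CPSC}\text{-}3):\quad&w_{n+1}=(1-\alpha_n)[w_n-\gamma_n(w_n-P_{K_n}w_n+G^*Gw_n)].
\end{aligned}$$
We keep $\beta\in(0,1)$ and the relaxation factor $\rho\in(0,2)$ in $\gamma_n$ constant.

The theorems of [7] are stated for every continuous convex $s$, whereas their proofs use the boundedness of $\{\eta_n\}$. The customary hypothesis that gives this is that $\partial s$, or equivalently $s$, is bounded on bounded sets [8]. It is automatic in finite dimensions, but every infinite-dimensional Hilbert space carries continuous convex functions that violate it [9].

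The closest work on doing without this hypothesis is by Bauschke, Chen and Wang [10]. They gave a subgradient projector that lacks the usual demiclosedness property, together with a strongly convergent method that keeps all half-spaces and does not need that property; see also [11]. For a subgradient method without the factor $1-\alpha_n$, Grimmer [12] obtained rates for function values from Lipschitz continuity near the minimizers alone. These results do not cover the algorithms above.

We measure the failure of the customary hypothesis by the *radius of boundedness*
$$r(s)=\sup\{\varrho>0: s\text{ is bounded on }B(0,\varrho)\}\in(0,\infty],$$
a notion borrowed from infinite-dimensional holomorphy [13]. *Slater's condition* means that $s(\hat w)<0$ for some $\hat w\in\ker G$.

Let $K_n$ now be the intersection of the last $m$ half-spaces. Let $\kappa_m$ be the supremum of all $\kappa$ such that every run converges strongly to $w^*$ on every problem with Slater's condition and $\|w^*\|<\kappa\, r(s)$. For each sequence $\{\alpha_n\}\subset(0,1)$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$, we prove the following values of $\kappa_m$.

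| Algorithm | $m=1$ | $2\le m<\infty$ | $m=\infty$ |
|---|---|---|---|
| CPSC-1 | between $\sqrt{8-2\rho}$ and $\sqrt8$ | $2$ | $\infty$ |
| CPSC-2 | between $\sqrt{(8-2\rho)/\beta}$ and $\sqrt{8/\beta}$ | $2$ | $\infty$ |
| CPSC-3 | $\sqrt{8/\rho}$ | $2$ | $\infty$ |

Our main result is the construction behind the middle column. It shows that all three theorems of [7] need an additional hypothesis, and it identifies the best hypothesis of the form $\|w^*\|<\kappa\,r(s)$. Every entry for $m=1$ exceeds $2$. The stored half-space therefore reduces the guaranteed range of convergence, and no longer window of fixed length restores it.

Section 2 contains two lemmas on convex functions. Section 3 proves convergence for $\|w^*\|<2r(s)$, and Section 4 constructs the divergent examples. Sections 5 and 6 treat one half-space and growing memory. Section 7 concludes the paper.

## 2. Preliminaries

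Our notation is as follows:

- $\to$ and $\rightharpoonup$ denote strong and weak convergence;
- $B(w,\varrho)$ is the closed ball with center $w$ and radius $\varrho$;
- $P_D$ is the metric projection onto a nonempty closed convex set $D$;
- $R_D=I+\lambda(P_D-I)$, where $\lambda\in(0,2)$ is specified later.

The map $R_D$ is nonexpansive. If $D$ is given by finitely many affine inequalities $\ell_k\le0$, then $w-P_Dw$ is a nonnegative combination of the gradients $\nabla\ell_k$.

**Lemma 2.1.** *Let $s$ be continuous and convex, let $F$ be compact, and let $0\le\varrho<r(s)$. Then $\partial s$ is bounded on $F+B(0,\varrho)$.*

*Proof.* Take $\varrho<\varrho_1<\varrho_2<r(s)$ and $t=\varrho_1/\varrho_2$. For $p\in F$ and $\|u\|\le\varrho_1$,
$$s(p+u)\le(1-t)s(p/(1-t))+ts(u/t)\le M$$
with a constant $M$. Thus $(\varrho_1-\varrho)\|\eta\|\le M-s(w)$ for $w\in F+B(0,\varrho)$ and $\eta\in\partial s(w)$. The right side is bounded because $s$ has a continuous affine minorant. □

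The next lemma realizes prescribed half-spaces as linearizations of one function.

**Lemma 2.2.** *Let $f$ be a Lipschitz convex function on a Hilbert space. Let $\phi^j$, $j\ge0$, be nonzero bounded linear functionals of equal norm that tend to zero pointwise. Let $\{w_n\}$ be a sequence and let $J_0,J_1,\dots$ be disjoint finite sets of indices, with $f(w_n)>0$ for $n\notin\bigcup_jJ_j$. Let $\vartheta>0$. Suppose that each $n\in J_j$ has a number $\vartheta_n\ge\vartheta$ such that*
$$\phi^j(w_n)>\vartheta_n,\qquad \phi^j(w_k)\le\vartheta_n\ \text{ if } k>n \text{ or } k\notin J_0\cup J_j.$$
*Then there are $M_n\ge1$ such that the supremum $s$ of $f$ and all functions $h_n=M_n(\phi^j-\vartheta_n)$, $n\in J_j$, is continuous and convex, with $r(s)\ge\vartheta/\|\phi^0\|$. Near $w_n$, it equals $h_n$ if $n\in\bigcup_jJ_j$, and it equals $f$ otherwise.*

*Proof.* Whatever the $M_n$ are, each point has a neighborhood on which all but finitely many $h_n$ are nonpositive. So $s$ is finite and locally bounded above, hence continuous. Also $s\le\max\{f,0\}$ on $B(0,\vartheta/\|\phi^0\|)$.

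For $j\ge1$, go backwards through $J_j$. Choose $M_n$ so large that $h_n(w_n)$ exceeds $f(w_n)$ and all $h_k(w_n)$ with $k\in J_j$, $k>n$. The remaining values $h_k(w_n)$ are nonpositive. Treat $J_0$ last in the same way, also exceeding the finitely many positive values $h_k(w_n)$ with $k\notin J_0$. At a point $w_n$ with $n\notin\bigcup_jJ_j$, all $h_k$ are nonpositive and $f$ is positive. □

## 3. The Convergence Theorem

We make the following assumptions throughout.

**(A1)** $s:H\to\mathbb R$ is continuous and convex, $S=\{s\le0\}$, and $\Gamma\ne\emptyset$.

**(A2)** $\rho\in(0,2)$, $\beta\in(0,1)$, $\alpha_n\in(0,1)$, $\alpha_n\to0$, and $\sum\alpha_n=\infty$.

**(A3)** $K_n=S_{j_n}\cap\dots\cap S_n$, where $0\le j_n\le n$ and $\{j_n\}$ is nondecreasing.

*Memory $m$* means $j_n=\max\{0,n-m+1\}$. The iteration starts from $w_0,w_1\in H$. The stepsizes of [7] are
$$\gamma_n=\frac{\rho\|Gw_n\|^2}{\|G^*Gw_n\|^2}\quad\text{(CPSC-1, 2)},\qquad
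\gamma_n=\frac{\rho(\|w_n-P_{K_n}w_n\|^2+\|Gw_n\|^2)}{\|w_n-P_{K_n}w_n+G^*Gw_n\|^2}\quad\text{(CPSC-3)}.$$
A denominator vanishes only together with its numerator, as one sees by pairing the vector in it with $w_n-w^*$. In that case the value of $\gamma_n$ is immaterial, and we put $\gamma_n=\rho$. Always $\gamma_n\ge\rho/(1+\|G\|^2)$. We attach the following quantities to the algorithms; note that $\mu>1$.

| Algorithm | $\delta_n$ | $\lambda$ | $\mu$ |
|---|---|---|---|
| CPSC-1 | $\alpha_n$ | $1$ | $(4-\rho)/2$ |
| CPSC-2 | $\beta\alpha_n$ | $\beta$ | $(4-\rho)/(2\beta)$ |
| CPSC-3 | $\alpha_n$ | $\rho$ | $2/\rho$ |

**Lemma 3.1.** *The sequence $\{w_n\}$ is bounded, and*
$$w_{n+1}=(1-\delta_n)w_n-p_n,\qquad p_n=b_nk_n+c_nG^*Gw_n.$$
*Here $b_n,c_n$ have a positive lower bound, and $k_n$ lies in the normal cone of $K_n$ at a point $\pi_n\in K_n$. Moreover, there are numbers $\Delta_n$ with*
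$$2\Delta_n\ge\mu\|p_n\|^2,\quad 4\Delta_n\ge b_n\|k_n\|^2+c_n\|Gw_n\|^2,\quad \|w_n-\pi_n\|=O(\alpha_n+\sqrt{\Delta_n}), \tag{3.1}$$
$$\langle p_n,w_n-z\rangle=\Delta_n+b_n\langle k_n,\pi_n-z\rangle+O(\alpha_n\sqrt{\Delta_n})\qquad(z\in\ker G). \tag{3.2}$$

*Proof.* Neither the Polyak steps nor the projections increase the distance to $w^*$. Hence
$$\|w_{n+1}-w^*\|\le(1-\delta_n)\|w_n-w^*\|+\delta_n\|w^*\|,$$
and $\{w_n\}$ is bounded. Write $\rho'=(1-\alpha_n)\rho$.

For CPSC-3, take $\pi_n=P_{K_n}w_n$, $k_n=w_n-\pi_n$, $b_n=c_n=(1-\alpha_n)\gamma_n$ and $\Delta_n=b_n(\|k_n\|^2+\|Gw_n\|^2)$. Then $\|p_n\|^2=\rho'\Delta_n$, and the assertions follow.

For CPSC-2, and for CPSC-1 with $\beta=1$, put
$$g=(1-\alpha_n)\gamma_nG^*Gw_n,\quad d=(1-\alpha_n)w_n-g,\quad \pi_n=P_{K_n}d,\quad k_n=d-\pi_n.$$
Then $p_n=\beta(g+k_n)$, $w_n-\pi_n=\alpha_nw_n+g+k_n$ and $\langle g,w_n-z\rangle=\|g\|^2/\rho'$. So (3.2) holds with
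$$\frac{\Delta_n}\beta=\frac{\|g\|^2}{\rho'}+\langle g,k_n\rangle+\|k_n\|^2
=\Big(1-\frac{\rho'}4\Big)\|g+k_n\|^2+\frac{\|(2-\rho')g-\rho'k_n\|^2}{4\rho'}.$$
This identity and the estimate $|\langle g,k_n\rangle|\le2^{-1/2}(\|g\|^2/\rho'+\|k_n\|^2)$ give (3.1). □

The subsequence argument in the next proof is of the kind used by Maingé [14] and by He and Yang [15].

**Lemma 3.2.** *Let $z\in\ker G$, $0\le\nu<\mu-1$ and $\varepsilon_0=1-(1+\nu)/\mu$. Let $\Pi$ be self-adjoint with $0\le\Pi\le I$. Suppose that, for all large $n$,*
$$b_n\langle k_n,\pi_n-z\rangle+\nu\langle p_n,\Pi w_n\rangle\ge-\varepsilon_0\Delta_n/2. \tag{3.3}$$
*Then there is a subsequence with $w_{n_i}\rightharpoonup\bar w\in\ker G$ and $w_{n_i}-\pi_{n_i}\to0$ such that*
$$\limsup_i\big(\|w_{n_i}-z/2\|^2+\nu\langle\Pi w_{n_i},w_{n_i}\rangle\big)\le\|z\|^2/4, \tag{3.4}$$
$$\limsup_n\|w_n-z\|^2\le\langle z-\bar w,z\rangle. \tag{3.5}$$
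*If $\{\eta_{n_i}\}$ is bounded, then $\bar w\in\Gamma$.*

*Proof.* Put $V_n=\|w_n-z\|^2+\nu\langle\Pi w_n,w_n\rangle$ and
$$\Phi_n=V_n+\langle w_n-z,z\rangle=\|w_n-z/2\|^2+\nu\langle\Pi w_n,w_n\rangle-\|z\|^2/4.$$
Expansion, (3.1)–(3.3) and Young's inequality give
$$\begin{aligned}
V_{n+1}&\le V_n-2\delta_n\Phi_n-2\langle p_n,w_n-z+\nu\Pi w_n\rangle+(1+\nu)\|p_n+\delta_nw_n\|^2\\
&\le V_n-2\delta_n\Phi_n-\varepsilon_0\Delta_n/2+O(\delta_n^2).
\end{aligned}\tag{3.6}$$
Let $v=\limsup V_n$. For each $\varepsilon>0$, infinitely many $n$ satisfy both $V_n>v-\varepsilon$ and $V_{n+1}\ge V_n-\varepsilon\delta_n$. Otherwise, since $\sum\delta_n=\infty$, we would have $V_n\le v-\varepsilon$ at arbitrarily late indices. As $V_{n+1}\le V_n+o(1)$, the sequence would then stay below $v-\varepsilon/2$, a contradiction.

Select such indices $n_i$ with $\varepsilon\to0$ and $w_{n_i}\rightharpoonup\bar w$. Then $V_{n_i}\to v$, and (3.6) yields $\Delta_{n_i}\to0$ and $\limsup\Phi_{n_i}\le0$. This proves (3.4) and (3.5). By (3.1), $G\bar w=0$ and $w_{n_i}-\pi_{n_i}\to0$. The last assertion follows from $s(w_n)\le\|\eta_n\|\|w_n-\pi_n\|$ and weak lower semicontinuity. □

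**Theorem 3.1.** *Under* (A1)–(A3), *if $\|w^*\|<2r(s)$, then each of the three algorithms converges strongly to $w^*$.*

*Proof.* Condition (3.3) holds for $z=w^*$ and $\nu=0$. By (3.4) and Lemma 2.1 with $F=\{w^*/2\}$, the sequence $\{\eta_{n_i}\}$ is bounded. Hence $\bar w\in\Gamma$, and the right side of (3.5) is nonpositive. □

In particular, the conclusions of [7] hold for these algorithms under the customary hypothesis $r(s)=\infty$.

## 4. The Case of Two or More Half-Spaces

**Theorem 4.1.** *Fix one of the three algorithms, parameters satisfying* (A2), *a finite memory $m\ge2$, and $\kappa>2$. There are an SEP in separable Hilbert spaces, satisfying* (A1), *Slater's condition and $\|w^*\|<\kappa\,r(s)$, and initial points for which $\{w_n\}$ does not converge weakly. The function $s$ is affine near every iterate, so the choice of subgradients plays no role.*

We construct $s$ on a Hilbert space $X$ and take $H_1=X$, $C=\{s\le0\}$, $H_2=H_3=Q=\mathbb R$, $A=0$ and $B=I$. We extend $s$ independently of the second variable, which starts at $0$ and stays there. The iteration on $X$ is then $w_{n+1}=F_n^{K_n}w_n$, where $F_n^Kw$ equals, respectively,
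$$P_K((1-\alpha_n)w),\qquad (1-\beta)w+\beta P_K((1-\alpha_n)w),\qquad(1-\alpha_n)R_Kw.$$
In each case, $F_n^Xw=(1-\delta_n)w$. If $K$ contains a unit vector, then
$$\|F_n^Kw-R_Kw\|\le\alpha_n(\|w\|+2). \tag{4.1}$$

The orbit will alternate between two phases. A few projections move it into a region where $s$ is very steep. There the half-spaces are so shallow that the factors $1-\delta_n$ pull it back. The first phase rests on the observation that two stored inequalities $g\le0$ and $\sigma h-g\le0$ can act together as the single inequality $h\le0$.

Let $U$ be a unitary operator on $X$ that fixes a unit vector $e$. For a function $\ell$ and $j\in\mathbb Z$, write $\ell^j=\ell\circ U^{-j}$.

**Definition 4.1.** A *cycle* for memory $m\ge1$ consists of a number $\tau\in(0,1)$, continuous affine functions $\ell_1,\dots,\ell_q$ with $q\ge m$ (repetitions are allowed), a bounded linear functional $\phi$, and points $u_1,\dots,u_N$ with $N=q+m$. With
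$$D_i=\{w:\ell_k(w)\le0\text{ whenever }1\le k\le q\text{ and }i-m<k\le i\},$$
we require the following.

**(C1)** $u_{i+1}=R_{D_i}u_i$ for $i<N$, $\ \tau u_N=Uu_1$, and $\langle u_1,e\rangle>0$.

**(C2)** For $i\le q$, the number $\ell_i(u_i)$ is positive and exceeds the supremum of $\ell_k^j(u_i)$ over all functions $\ell_k^j\ne\ell_i$.

**(C3)** $\ell_i(e)\le0$, and $\ell_i(te)<0$ for all $t>1$ close to $1$.

**(C4)** $\phi^j\to0$ pointwise as $j\to\infty$. The number $\phi(u_1)$ is positive and exceeds the supremum of $\phi(U^ju_i)$ over all pairs $(i,j)$ other than $(1,0)$ and $(i,-1)$ with $i>q$.

**(C5)** $\langle\nabla\ell_i,\nabla\phi\rangle\ge0$ for the first $m-1$ indices $i$, and $\langle\nabla\ell_i,\nabla\phi^1\rangle\ge0$ for the last $m-1$ indices $i$.

The *height* of the cycle is $\phi(u_1)/\|\phi\|$.

**Lemma 4.1.** *Let $1\le m<\infty$ and $\kappa>0$. If there is a cycle of height greater than $1/\kappa$ in a separable space, then the conclusion of Theorem 4.1 holds for these $m$ and $\kappa$.*

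*Proof.* We first prescribe the half-spaces $S_n$ and then construct $s$. Fix a small $\varepsilon>0$. Note that (C4) implies $\phi(e)=0$.

**Step 1. Barrier steps.** Let $D\ni e$ be a polyhedron, possibly $X$, whose defining gradients have nonnegative inner product with $\nabla\phi^j$. Then $P_D$ does not increase $\phi^j$. Thus, for $\vartheta>0$ and $\phi^j(w)\le\vartheta$,
$$F_n^{D\cap\{\phi^j\le\vartheta\}}w=F_n^Dw,\qquad\phi^j(F_n^Dw)\le(1-\delta_n)\phi^j(w). \tag{4.2}$$
A *barrier step of index $j$* uses $S_n=\{\phi^j\le\vartheta_n\}$ with $0<\vartheta_n<\phi^j(w_n)$. Suppose that the other stored half-spaces define such a set $D$, apart from earlier barriers of index $j$ that contain $w_n$.

As $\vartheta_n\uparrow\phi^j(w_n)$, the sets $D\cap S_n$ increase to a dense subset of $D\cap\{\phi^j\le\phi^j(w_n)\}$, because $e\in D$ and $\phi^j(e)=0$. So the projections converge. By (4.2), we can and do choose $\vartheta_n$ such that
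$$\|w_{n+1}-F_n^Dw_n\|\le\varepsilon2^{-n},\qquad\phi^j(w_{n+1})<\vartheta_n. \tag{4.3}$$

**Step 2. The orbit.** Choose $n_0>m$ with $\alpha_n\le\varepsilon$ for $n\ge n_0$. Start at
$$w_0=w_1=u_1\Big/\prod_{n=1}^{n_0-1}(1-\delta_n),$$
and make barrier steps of index $0$ for $1\le n<n_0$, with $S_0=S_1$. Then $\|w_{n_0}-u_1\|\le\varepsilon$.

Round $j\ge0$ begins at time $n_j$ and consists of:

1. $q$ steps with the half-spaces $\{\ell_1^j\le0\},\dots,\{\ell_q^j\le0\}$;
2. $m-1$ barrier steps of index $j+1$;
3. further barrier steps of index $j+1$, until the product of their factors $1-\delta_n$ is at most $\tau$ for the first time.

In part 1, the stored barriers have no effect, by (C5) and (4.2). In part 2, Step 1 applies by (C5). So for $i<N$, the $i$th step of the round applies $F_n^{U^jD_i}$ with an error of at most $\varepsilon$. In part 3 we have $D=X$. This part is finite because $\sum\delta_n=\infty$, and its product lies in $((1-\varepsilon)\tau,\tau]$.

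Put $E_j=\|w_{n_j}-U^ju_1\|$. As long as $E_j$ is small, (4.1), (4.3), (C1) and nonexpansiveness give
$$\|w_{n_j+i-1}-U^ju_i\|\le E_j+M\varepsilon\quad(i\le N),\qquad E_{j+1}\le\tau E_j+M\varepsilon,$$
where $M$ depends only on the cycle. By induction, $E_j=O(\varepsilon)$ uniformly in $j$. The iterates of part 3 lie within $O(\varepsilon)$ of the segment $[U^ju_N,U^{j+1}u_1]$. The positivity needed for barrier steps persists in this induction, since $\phi^1(u_i)\ge\phi^1(u_N)=\phi(u_1)/\tau$ for $i>q$ by (C5).

**Step 3. The function.** Let $J_j$ be the set of times of the barrier steps of index $j$. For $n\in J_j$, (4.3) gives
$$\vartheta_n>\phi^j(w_{n+1})\ge\dots\ge\phi^j(w_{n_j})=\phi(u_1)+O(\varepsilon).$$
For small $\varepsilon$, (C4) and Step 2 show that $\phi^j(w_k)\le\phi^j(w_{n_j})$ whenever $k\ge n_0$ and $k\notin J_j$.

The function $f=\sup_{k,j}\ell_k^j$ is Lipschitz and convex. By (C2), near each iterate of part 1 it is positive and equals the prescribed affine function. Lemma 2.2, applied to $\{w_n\}_{n\ge1}$, therefore gives a function $s$ that is affine near each iterate and generates exactly the prescribed half-spaces. For small $\varepsilon$ we have $r(s)>1/\kappa$.

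By (C3) and $\phi(e)=0$, we have $s(e)\le0$ and $s(te)<0$ for some $t>1$. Hence Slater's condition holds and $\|w^*\|\le1<\kappa\,r(s)$. Finally, $\langle w_n,e\rangle$ comes within $O(\varepsilon)$ of both $\langle u_1,e\rangle$ and $\langle u_1,e\rangle/\tau$ in every round, so it diverges. □

To construct cycles, let $X_0$ have the orthonormal basis $\{e\}\cup\{e_j,e'_j:j\in\mathbb Z\}$. Let $Ue=e$, $Ue_j=e_{j+1}$ and $Ue'_j=e'_{j+1}$. For $\theta\in(0,1)$, put
$$v_j=\sqrt{1-\theta^2}\sum_{k\ge0}\theta^ke_{j-k}. \tag{4.4}$$
Then $Uv_j=v_{j+1}$, $\langle v_i,v_j\rangle=\theta^{|i-j|}$ and $v_j\rightharpoonup0$.

**Lemma 4.2.** *For every finite $m\ge2$ and every $\lambda\in(0,2)$, there are cycles with height arbitrarily close to $1/2$.*

*Proof.* Put $\omega=|1-\lambda|$ if $\lambda\ne1$, and $\omega=1/2$ if $\lambda=1$. Put $\lambda_*=\lambda$ if $\lambda\ge1$, and $\lambda_*=1-\omega^{m-1}$ if $\lambda<1$.

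**Step 1. The motion in $X_0$.** Fix $r\in(0,1/2)$. For small $\varepsilon>0$, let $\theta=1-\varepsilon^6$, $\tau=1/(1+\varepsilon^5)$, and
$$a_j=\tfrac12e+rv_j+\varepsilon^3e'_j,\qquad b=a_1/\tau,\qquad y=a_0+(b-a_0)/\lambda_*.$$
Define
$$\zeta_j=\varepsilon^{-3}\langle e'_j,\cdot\rangle,\qquad\phi=\langle v_0+\varepsilon e'_0,\cdot\rangle,$$
$$\psi=2\omega(1-\langle e,\cdot\rangle)+(1-\omega)\zeta_0,\qquad h=\frac{\langle a_0-y,\cdot-y\rangle}{\|a_0-y\|^2}.$$
Then $\zeta_j(a_i)$ is $1$ for $i=j$ and $0$ otherwise. Also $\psi(a_0)=h(a_0)=1$, and $\psi(a_j)=\omega$ for $j\ne0$. We have
$$\langle b-a_0,e-a_0\rangle=(\tfrac14-r^2)\varepsilon^5+O(\varepsilon^6),\qquad\|b-a_0\|^2=O(\varepsilon^6).$$
Therefore $h(e)<0$ for small $\varepsilon$. This is where $r<1/2$ is used.

Moreover, $\phi(a_0)=r+\varepsilon^4$, while $\phi(a_j)\le r$ for $j\ne0$ and $\phi(U^jb)=\phi(a_{j+1})+O(\varepsilon^5)$. So for each fixed $t\in[0,1]$ and small $\varepsilon$,
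$$\sup_j\phi\big(U^j(a_0+t(b-a_0))\big)<\phi(a_0), \tag{4.5}$$
where $j=0$ is omitted if $t=0$, and $j=-1$ is omitted if $t=1$.

**Step 2. A model with auxiliary variables.** We add variables $z\in\mathbb R^m$ whose movement has negligible cost. For a polyhedron $D\subset X_0\times\mathbb R^m$, define the *model projection* $(x',z')$ of $(x,z)$ in two stages. First, $x'$ is the point nearest to $x$ among those with a nonempty fiber in $D$. Then $z'$ is the point of that fiber nearest to $z$. Below, the set of possible $x'$ is always $X_0$ or $\{h\le0\}$.

Starting at $(x^{(1)},z^{(1)})=(a_0,0)$, define states $(x^{(i)},z^{(i)})$, $i\le N$, by model projections onto $D_1,\dots,D_{N-1}$, each relaxed by $\lambda$. We use the functions
$$g=\psi-\chi\zeta_1-z_1/z_*,\qquad p=\sigma h-g.$$
The constants $z_*,\sigma,\chi$ and a multiplier $\Lambda>0$ are chosen below. For given $x$, the inequalities $g\le0$ and $p\le0$ can be solved for $z_1$ exactly when $h(x)\le0$. At $x=y$ they force $g=0$.

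*Case $\lambda\ge1$.* Take $q=m$, $z_*=1$, numbers $1=c_1>\dots>c_m>\omega$, and
$$\ell_1=g,\qquad\ell_i=c_i(\psi-z_i)\quad(1<i<m),\qquad\ell_m=\Lambda p,\quad\Lambda=\frac{c_m}{\sigma+\lambda-1}.$$
Step $i<m$ changes only $z_i$, from $0$ to $\lambda$. At state $i\le m$, the functions $\ell_k$ with $k<i$ are nonpositive. Those with $k\ge i$ have the values $c_k$, except that $\ell_m<0$ at state $1$ when $\sigma<1$.

The model projection in step $m$ has $x'=y$ and $g=0$. The relaxed step therefore leads to $x=b$, with $p\le0$ and
$$g=g^*:=(\lambda-1)^2.$$
It does not decrease $z_2,\dots,z_m$. Since $\psi(b)<1$ and $g$ is now discarded, all stored inequalities hold, and the remaining steps do nothing.

*Case $\lambda<1$.* Take $q=2m$, numbers $1/\omega>c_1>\dots>c_m>1$, a small $d>0$, and
$$\ell_1=c_1(\psi+z_1/d),\qquad\ell_2=c_2(\psi-z_1-z_2),\qquad\ell_i=c_i(\psi-z_i)\quad(3\le i\le m),$$
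$$\ell_{m+1}=g,\qquad\ell_{m+2}=\dots=\ell_{2m}=\Lambda p.$$
The first step gives $z_1=-\lambda d$. In steps $2,\dots,m$, the model projection of $(z_1,z_2)$ is the corner $(-d,1+d)$. Each $z_i$ with $i\ge3$ moves independently toward $1$ from step $i$ on. At state $m+1$ we thus have
$$-d\le z_1<0,\qquad1-z_1-z_2=\omega^{m-1}(1+\lambda d).$$

In step $m+1$, the function $\ell_1$ has been discarded. If $g$ is ignored, the relaxed step raises $z_1$ to a number $\lambda\omega^{m-1}/2+O(d)$. Take this number as $z_*$. The unrelaxed projection has $z_1>z_*$, so it does satisfy $g\le0$. Hence $x=a_0$ and $g=0$ at state $m+2$.

At a state $i\le m+1$ we have $g\in[1,1+d/z_*]$. For $k\le m$, the value of $\ell_k$ there is at most $\omega c_k(1+d)$ if $k<i$, and it lies in $[c_k,c_k(1+d)]$ if $k\ge i$. Fix $d$ so small that, for $\sigma<1$, the value of $\ell_i$ is strictly the largest at each of these states. That value is at least $1$.

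In steps $m+2,\dots,2m$, both $g$ and $p$ are stored, while $\ell_1$ and $\ell_2$ are not. Each step moves $x$ the fraction $\lambda$ toward $y$, keeps $g=0$, and does not decrease $z_2,\dots,z_m$. Throughout, $p=\sigma h>0$. These $m-1$ steps end at $x=b$, with $p=\sigma\omega^{m-1}$.

In the last $m-1$ steps only $p$ is stored. Each of them changes only $z_1$ and multiplies $p$ by $\omega$. The final value of $g$ is
$$g^*:=\sigma\omega^{m-1}(1-\omega^{m-1}).$$

**Step 3. Choice of the constants.** In both cases, $x^{(i)}=a_0+t_i(b-a_0)$, where $t_i\in[0,1]$ depends only on $\lambda$ and $m$, and $t_i=1$ exactly when $i>q$. Fix $\varepsilon\in(0,1)$ so small that $h(e)<0$, that (4.5) holds for all $t_i$, and that
$$(\lambda-1)^2+2\omega(1-\tau)<\omega.$$
The number $g^*$ does not depend on $\chi$. Define $\chi$ by $g(b,0)=g^*$. The final state then has $z_1=0$ and $z_2,\dots,z_m\ge0$. Since $a_1=\tau b$ and $g(0,0)=2\omega$,
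$$\omega-\chi=g(a_1,0)=\tau g^*+2\omega(1-\tau).$$
Thus both $\chi$ and $g(a_1,0)$ have positive lower bounds as $\sigma\downarrow0$.

Call $(x,z)$ *remote* if $x\in[a_j,a_{j+1}/\tau]$ for some $j\ne0$, $z_1=0$, and $z_2,\dots,z_m\ge0$. By evaluation at the endpoints of these segments, $g$ has a positive lower bound on remote points, independently of small $\sigma$. Fix $\sigma\in(0,1)$ so small that $\chi>0$, that $p<0$ at all remote points, and that
$$\langle\nabla p,\nabla\phi^1\rangle=\sigma\langle\nabla h,\nabla\phi^1\rangle+\chi\varepsilon^{-2}>0. \tag{4.6}$$
At remote points, the functions $\ell_k\ne\Lambda p$ are uniformly bounded above, and they are at most $c_1\omega$ when $x=a_j$. If $\lambda<1$, choose $\Lambda$ so large that, at the states $m+2,\dots,2m$, the value of $\Lambda p$ exceeds both this uniform bound and the values of the other $\ell_k$.

**Step 4. Passage to a Hilbert space.** Let $X=X_0\oplus\ell^2(\mathbb Z;\mathbb R^m)$, and let $U$ shift the new blocks forward. For $\xi>0$, regard the $\ell_k$ as functions on $X$ by taking $z$ to be block $0$ divided by $\xi$.

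Let $\tilde u_i$ have $X_0$-component $x^{(i)}$ and block $0$ equal to $\xi z^{(i)}$. For $j\ge1$, let its block $-j$ be $\xi\tau^jz^{(N)}$ and its block $j$ be zero. Then $\tau\tilde u_N=U\tilde u_1$. For $j\ne0$, the coordinates $(x,z)$ of $U^j\tilde u_i$ form a remote point. By Steps 2 and 3, (C2) holds at the points $\tilde u_i$ with a gap independent of $\xi$.

The metric projection $(x_\xi,z_\xi)$ of $(x,z)$ onto $D_i$ minimizes $\|x_\xi-x\|^2+\xi^2\|z_\xi-z\|^2$. Comparison with the model projection gives
$$\|x_\xi-x'\|^2\le\|x_\xi-x\|^2-\|x'-x\|^2\le\xi^2\big(\|z'-z\|^2-\|z_\xi-z\|^2\big).$$
As $\xi\to0$, this shows that $x_\xi\to x'$ and that $z_\xi$ is bounded, with $z'$ as its only cluster point. The right side is therefore $o(\xi^2)$, and so
$$R_{D_i}\tilde u_i=\tilde u_{i+1}+o(\xi).$$

Let $u_1$ be the fixed point of the $\tau$-contraction $\tau U^{-1}R_{D_{N-1}}\cdots R_{D_1}$, and put $u_{i+1}=R_{D_i}u_i$. Then $u_i=\tilde u_i+o(\xi)$. Since all $\ell_k^j$ have gradients of norm $O(1/\xi)$, conditions (C1) and (C2) hold for small $\xi$.

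At $te$, each $\ell_k\ne\Lambda p$ is a positive multiple of $1-t$, and $p(e)=\sigma h(e)<0$. This proves (C3).

Each $\ell_k\ne\Lambda p$ satisfies $\langle\nabla\ell_k,\nabla\phi\rangle>0$, and the gradient of $\psi-z_i$ is orthogonal to $\nabla\phi^1$. Together with (4.6), this proves (C5).

Condition (C4) follows from (4.5), except for the pairs $(i,0)$ with $i\ge2$ and $t_i=0$. For these, $u_1-u_i$ is a nonnegative combination of gradients of functions $\ell_k\ne\Lambda p$. The coefficient of $\nabla\ell_1$ is positive, so $\phi(u_i)<\phi(u_1)$.

As $\xi\to0$, the height tends to $(r+\varepsilon^4)/\sqrt{1+\varepsilon^2}$, which can be made arbitrarily close to $1/2$. □

Theorem 4.1 follows from Lemmas 4.1 and 4.2. Every iterate in the examples is infeasible, so the stopping tests of [7] are never met.

## 5. The Case of One Half-Space

To show that the stored half-space causes the divergence, we prove that the algorithms converge in a larger range without it. The averaging in the next lemma resembles Arveson's construction of quasicentral approximate units [16]. Write $L(w)=\{v:s(v)\le s(w)\}$.

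**Lemma 5.1.** *Let $z\in\ker G$ and $R,\varepsilon>0$. There are a finite-dimensional subspace $E\ni z$ and a self-adjoint operator $T$ with $0\le T\le P_E$ such that, for $\|w\|\le R$,*
$$\|GTw\|\le(1+\varepsilon)\|Gw\|,\qquad\operatorname{dist}(Tw,L(w))\le\varepsilon.$$

*Proof.* Decompose $H$ into $\ker G$ and the spectral subspaces of $G^*G$ for the intervals $((1+\varepsilon)^k,(1+\varepsilon)^{k+1}]$, $k\in\mathbb Z$. Call a finite-dimensional subspace *admissible* if it is a sum of subspaces of these summands. The admissible subspaces form a directed family with dense union. The projection $P$ onto any of them satisfies $\|GPw\|^2\le(1+\varepsilon)\|Gw\|^2$.

Fix $\varepsilon'>0$. We construct admissible subspaces $\mathbb Rz=E_1\subset E_2\subset\cdots$, with projections $P_i$. Given $E_i$, choose a finite $\varepsilon'$-net of $E_i\cap B(0,R)$.

For a net point $p$ and an integer $1\le k\le2R/\varepsilon'$, consider the union of the sets $L(w)$ whose distance from $p$ is at least $k\varepsilon'$. It is convex because these sets are nested. If it is nonempty, choose a unit vector $u$ with $\langle u,p-v\rangle\ge k\varepsilon'$ for all its points $v$. Take $E_{i+1}$ to be within distance $\varepsilon'$ of each of these finitely many vectors $u$.

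Let $\|w\|\le R$, let $p$ be a net point within $\varepsilon'$ of $P_iw$, and put $k=\lfloor\operatorname{dist}(p,L(w))/\varepsilon'\rfloor$. If $k\ge1$, then
$$k\varepsilon'\le\langle u,p-w\rangle\le(1+R)\varepsilon'+\|(P_{i+1}-P_i)w\|.$$
Hence, in all cases,
$$\operatorname{dist}(P_iw,L(w))\le(3+R)\varepsilon'+\|(P_{i+1}-P_i)w\|.$$
Take $T=N^{-1}\sum_{i\le N}P_i$ and $E=E_N$. By convexity and orthogonality,
$$\operatorname{dist}(Tw,L(w))\le(3+R)\varepsilon'+R/\sqrt N.$$
This is at most $\varepsilon$ for small $\varepsilon'$ and large $N$. □

**Theorem 5.1.** *Assume* (A1) *and* (A2), *and let the memory be $m=1$.*

(i) *If Slater's condition holds and $\|w^*\|<2\sqrt\mu\,r(s)$, then $w_n\to w^*$.*

(ii) *For every $\kappa>\sqrt{8/\lambda}$, the conclusion of Theorem 4.1 holds.*

*Proof.* (i) Choose $0<\nu<\mu-1$ with $\|w^*\|<2\sqrt{1+\nu}\,r(s)$. Let $\hat w$ be a Slater point and put $z=(1-t)w^*+t\hat w$. For small $t>0$, we have $\|z\|<2\sqrt{1+\nu}\,r(s)$ and $B(z,\varrho)\subset S$ for some $\varrho>0$. Hence
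$$\langle k_n,\pi_n-z\rangle\ge\varrho\|k_n\|.$$

Apply Lemma 5.1 with $R>\sup\|w_n\|$, and put $\Pi=I-T$. Because $m=1$, the vector $k_n$ is a nonnegative multiple of $\eta_n$. It is therefore normal to $L(w_n)$ at $w_n$. This is the property that a stored half-space destroys. We obtain
$$\langle k_n,\Pi w_n\rangle\ge-\varepsilon\|k_n\|,\qquad c_n\langle G^*Gw_n,\Pi w_n\rangle\ge-\varepsilon c_n\|Gw_n\|^2\ge-4\varepsilon\Delta_n.$$
So (3.3) holds if $\nu\varepsilon\le\min\{\varrho,\varepsilon_0/8\}$. Since $z\in E$ and $\Pi\ge I-P_E$, (3.4) yields
$$(1+\nu)\limsup_i\operatorname{dist}(w_{n_i},E)^2\le\|z\|^2/4.$$
Lemma 2.1 with $F=E\cap B(0,R)$ shows that $\{\eta_{n_i}\}$ is bounded. Thus $\bar w\in\Gamma\cap B(0,R)$, and (3.5) gives
$$\limsup_n\|w_n-z\|^2\le\langle w^*-\bar w,w^*\rangle+O(t)\le O(t).$$
Letting $t\to0$ proves (i).

(ii) Fix $0<r<\sqrt{\lambda/8}$ and use the vectors (4.4). Take $q=1$ and
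$$u_1=\tfrac12e+rv_0,\qquad u_2=Uu_1/\tau,\qquad y=u_1+(u_2-u_1)/\lambda,$$
$$\ell_1=\langle u_1-u_2,\cdot-y\rangle,\qquad\phi=\langle v_0,\cdot\rangle.$$
For $\tau=\theta$, a direct calculation gives
$$\ell_1(e)=(1-\theta)\Big[-\frac1{4\theta}+\frac{1-\theta+4r^2(1+\theta)}{4\lambda\theta^2}\Big],$$
which is negative for $\theta$ close to $1$. Fix such a $\theta$, and then $\tau\in(\theta,1)$ so close to $\theta$ that still $\ell_1(e)<0$. Then (C1) and (C3) hold, and (C5) is vacuous. For $j\ne0$,
$$\ell_1(u_1)-\ell_1(U^ju_1)=r^2\langle v_0-v_1/\tau,v_0-v_j\rangle\ge r^2(1-\theta)(1-\theta/\tau)>0,$$
which gives (C2). The supremum in (C4) is at most $r\theta/\tau<r=\phi(u_1)$. This cycle has height $r$, and Lemma 4.1 applies. □

Taking $2<\kappa<2\sqrt\mu$ in Theorem 4.1, we obtain the following.

**Corollary 5.1.** *For each of the three algorithms, all parameters satisfying* (A2), *and every finite $m\ge2$, there is an SEP satisfying* (A1) *with two properties. With one half-space, every run converges strongly to $w^*$. With memory $m$, some run does not converge weakly.*

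## 6. The Case of Growing Memory

Part (i) of the next theorem is the counterpart, for the present algorithms, of the convergence theorem in [10].

**Theorem 6.1.** *Assume* (A2) *and* (A3).

(i) *If $\{j_n\}$ is bounded, then all three algorithms converge strongly to $w^*$ on every problem satisfying* (A1).

(ii) *If $j_n\to\infty$, there is a problem satisfying* (A1), *Slater's condition and $\|w^*\|\le8r(s)$ on which* CPSC-1, *for suitable initial points and subgradients, does not converge weakly.*

*Proof.* (i) Eventually $j_n$ equals a constant $j$. Let $z$ be the minimum-norm point of $\Gamma'=\ker G\cap\bigcap_{k\ge j}S_k$, a set that contains $\Gamma$. Apply Lemma 3.2 with $\nu=0$. For each $k\ge j$, eventually $\pi_{n_i}\in S_k$. Hence $\bar w\in\Gamma'$, and (3.5) gives $w_n\to z$.

By Lemma 2.1, $\{\eta_n\}$ is bounded. Since $z\in S_n$ for $n\ge j$, we get $s(w_n)\le\|\eta_n\|\|w_n-z\|\to0$. Thus $z\in\Gamma$, and so $z=w^*$.

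(ii) Use the reduction of Section 4 with $X=\ell^2$ and coordinates $(t,x_1,x_2,\dots)$. Put $f=\sup_k(1-t-x_k)$. Start at $w_0=w_1=0$, with $S_0=S_1$.

Round $k\ge1$ begins at a point with $0\le t\le1/4$, with $0\le x_i\le1/8$ for $i<k$, and with $x_i=0$ for $i\ge k$. Its first half-space is $\{t+x_k\ge1\}$, which is a linearization of $f$ at that point. The next iterate has $t+x_k=1$ and $3/8\le x_k\le1/2$. All later half-spaces of the round have the form $\{x_k\le\vartheta_n\}$, with $\vartheta_n$ below the current value of $x_k$.

While the first half-space is stored, choose $\vartheta_n>1/3$. Since $t\ge x_k$, the new pair $(t,x_k)$ is the corner $(1-\vartheta_n,\vartheta_n)$. So $t\le2x_k$ when that half-space is discarded, which happens because $j_n\to\infty$.

From then on, choose $\vartheta_n>\max\{1/8,(1-\alpha_n)x_k\}$, so that $w_{n+1}=(1-\alpha_n)w_n$. End the round as soon as $x_k\le1/8$. Then $t\le1/4$, as required. The half-spaces still stored from this round do not affect later rounds.

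Apply Lemma 2.2 to the functionals $x_k$, with $J_0=\emptyset$ and $\vartheta=1/8$. It gives a function $s$ that admits these half-spaces and has $r(s)\ge1/8$. Moreover, $s(1,0,\dots)=0$ and $s(2,0,\dots)<0$. In every round, the coordinate $t$ takes a value at most $1/4$ and a value at least $1/2$. □

## 7. Conclusion

For the three algorithms of [7] with constant relaxation parameters and any finite memory $m\ge2$, boundedness of the subdifferential on bounded sets can be replaced by $\|w^*\|<2r(s)$, and the constant $2$ is optimal. Under Slater's condition, both using a single half-space and keeping all of them give a strictly larger constant. The divergent examples are necessarily infinite-dimensional.

We have not settled the borderline case $\|w^*\|=2r(s)$, the exact value of $\kappa_1$ for the first two algorithms, or the best constant for windows that grow but eventually discard every half-space.
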